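# The sharp form of Fano's inequality for randomly drawn classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $k$ equally likely classes are drawn independently from one population. For each $k\ge2$ we determine all possible pairs formed by the average Bayes error $\varepsilon_k$ and the conditional entropy $H_k$ of the label. The upper boundary is given by an integral equation, and it lies strictly below Fano's bound whenever the error is below chance level. The best constant in $H_k\le\Lambda_k\varepsilon_k$ is $\pi$ for $k=2,3$, and is $\log k+\pi^2/(6\log k)+O(\log^{-2}k)$ as $k\to\infty$. For every $k$, the errors $\varepsilon_2,\dots,\varepsilon_k$ determine $H_k$ within a factor of $\pi$.

## 1 Introduction

Let $p(x,y)$ be a joint density on Euclidean space, with marginals $p(x)$ and $p(y)$. Draw classes $X_1,\dots,X_k$ iid from $p(x)$, an independent label $Z$ uniformly from $\{1,\dots,k\}$, and a response $Y\sim p(y|X_Z)$. The average Bayes accuracy $\mathrm{ABA}_k$ is the largest probability of recovering $Z$ from $(X_1,\dots,X_k,Y)$. Using natural logarithms, put

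$$\varepsilon_k[p]=1-\mathrm{ABA}_k[p],\qquad H_k[p]=\mathrm H(Z\mid X_1,\dots,X_k,Y).$$

The entropy $H_k$ is also the optimal population value of the InfoNCE contrastive loss with $k-1$ independent negatives [van den Oord et al. 2018]. Fano's inequality states that

$$H_k\le h(\varepsilon_k)+\varepsilon_k\log(k-1),\tag{1}$$

where $h$ is the binary entropy function. Since $\log k-H_k\le \mathrm I(X;Y)$, this bounds accuracy in terms of mutual information.

[Zheng and Benjamini 2016] used the randomness of the classes to find the optimal bound on accuracy in terms of $\mathrm I(X;Y)$. Their argument bypasses $H_k$, which suggests a question: *does drawing the classes at random improve (1) itself, and by exactly how much?*

We answer this for every $k$. One consequence is that for fixed accuracy $a\in(0,1)$, the least possible information $\log k-H_k$ about the label is

$$a\log k-(1-a)\frac{\pi^2}{6\log k}+O(\log^{-2}k),\qquad k\to\infty.$$

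Inequality (1) gives only $a\log k-h(a)+o(1)$. Thus the binary entropy term disappears in the limit. For fixed $k$ and small error, (1) is loose by a factor of order $\log(1/\varepsilon_k)$.

For a fixed list of classes, the region of error and entropy is classical [Tebbe and Dwyer 1968; Feder and Merhav 1994]. The symmetric channel attains (1), so refinements that use only the law of $Z$, such as [Ho and Verdú 2010], cannot improve it here. We know of no earlier treatment of the region for iid classes.

Our reduction to quantile functions follows [Zheng and Benjamini 2016]. The same representation of errors by ranks appears in [Zheng et al. 2018] and [Elkayam and Feder 2026].

The constant $\pi$ also has precedents. It is the high signal-to-noise limit of the ratio of entropy to error for a fixed constellation in Gaussian noise [Alvarado et al. 2014]. Moreover, the special case $H_2\le\pi\varepsilon_2$ can be deduced from the classical $L^2$ bound for the Laplace transform [Hardy 1933], or from the kernel spectra in [Vedaldi and Zisserman 2012].

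## 2 Problem formulation

Let $\mathcal P$ be the set of joint densities on Euclidean spaces of any finite dimension, and fix $k\ge2$. For $0<e\le1-1/k$, define

$$F_k(e)=\sup_{p\in\mathcal P:\ \varepsilon_k[p]=e}H_k[p],\qquad G_k(e)=\inf_{p\in\mathcal P:\ \varepsilon_k[p]=e}H_k[p].$$

Then $H_k\le F_k(\varepsilon_k)$ is the best possible replacement for (1). The best linear bound has the constant

$$\Lambda_k=\sup_{p\in\mathcal P}\frac{H_k[p]}{\varepsilon_k[p]}.$$

For fixed lists of classes the corresponding supremum is infinite. Our aim is to find $F_k$, $G_k$ and $\Lambda_k$.

### 2.1 Notation

Throughout, $V_1,V_2,\dots$ are iid uniform on $(0,1)$, and

$$w_k(v)=1-(1-v)^{k-1}=\Pr[\min(V_2,\dots,V_k)<v].$$

We set $w_k(v)=1$ for $v>1$. For a positive function $g$ on $(0,1)$, let

$$\ell_g(v)=\mathbf E\log\Big(1+\frac{g(V_2)+\dots+g(V_k)}{g(v)}\Big).$$

A *profile* is a nonincreasing probability density on $(0,1)$. The variable $N_{k,s}$ has the law of $1+\mathrm{Binomial}(k-1,s)$.

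## 3 Theory

Our main result describes the whole region.

**Theorem 3.1** *Let $k\ge2$. For each $c\in[0,\Lambda_k)$ there is exactly one pair $(Q_c,\mu_c)$, with $Q_c$ a positive continuous probability density on $[0,1]$ and $\mu_c\in\mathbb R$, such that*

$$\ell_{Q_c}(v)=\mu_c+c\,w_k(v),\qquad 0\le v\le1.\tag{2}$$

*The graph of $F_k$ is the curve*

$$(e_c,\ \mu_c+ce_c),\qquad e_c=\int_0^1Q_c(v)w_k(v)\,dv,\qquad 0\le c<\Lambda_k.$$

*The graph of $G_k$ is the curve*

$$\big(1-\mathbf E[1/N_{k,s}],\ \mathbf E\log N_{k,s}\big),\qquad 0<s\le1.$$

*A pair $(e,H)$ equals $(\varepsilon_k[p],H_k[p])$ for some $p\in\mathcal P$ if and only if $0<e\le1-1/k$ and $G_k(e)\le H\le F_k(e)$. For $0<e<1-1/k$, we have $F_k(e)<h(e)+e\log(k-1)$.*

For comparison, the extremal function of Zheng and Benjamini solves (2) with $\log(1/Q_c(v))$ on the left. We do not solve (2) in closed form, but the next theorem gives explicit bounds and asymptotics for the resulting curve.

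**Theorem 3.2** *For every $k\ge2$,*

$$\max\Big\{\pi,\frac{k\log k}{k-1}\Big\}\le\Lambda_k\le\pi+\log(k-1),$$

*and $\Lambda_2=\Lambda_3=\pi$. As $k\to\infty$,*

$$\Lambda_k=\log k+\frac{\pi^2}{6\log k}+O(\log^{-2}k).$$

*For each fixed $\delta\in(0,1)$, the same expansion holds for $F_k(e)/e$, uniformly in $0<e\le1-\delta$.*

The first $k$ with $\Lambda_k>\pi$ therefore lies between 4 and 20; we have not determined it. The growth of the constant with $k$ goes away if the errors for fewer classes are also known.

**Theorem 3.3** *For every $p\in\mathcal P$ and $k\ge2$,*

$$\sum_{j=2}^k\frac{\varepsilon_j[p]}{j-1}\ \le\ H_k[p]\ \le\ \pi\sum_{j=2}^k\frac{\varepsilon_j[p]}{j-1}.$$

*The constant $\pi$ is optimal for each $k$. The constant $1$ is optimal among constants independent of $k$.*

The left inequality is a variant of the bound of [Wyner 1972] on the expected logarithm of a rank. The right inequality depends on the classes being random.

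We first pass from joint densities to profiles, and then optimize over profiles.

### 3.1 Reduction

For a nonnegative vector $l$ with sum $S$, write

$$\Phi(l)=S\log S-\sum_il_i\log l_i .$$

Gibbs' inequality says that for every probability vector $r$,

$$\Phi(l)\le\sum_il_i\log(1/r_i),\tag{3}$$

with equality exactly when $l=Sr$. Hence $\Phi$ is nonnegative, concave, homogeneous of degree one, and nondecreasing in each coordinate. From $\log(1+x)\le\sqrt x$ we also get

$$\Phi(l)\le\sum_{i\ne j}\sqrt{l_il_j}.\tag{4}$$

For any integrable $q\ge0$ on $(0,1)$, define

$$H_k[q]=\frac1k\mathbf E\,\Phi(q(V_1),\dots,q(V_k)),\qquad \varepsilon_k[q]=\int_0^1qw_k .$$

Both functionals are homogeneous of degree one. By symmetry,

$$\varepsilon_k[q]=\frac1k\mathbf E\Big[\sum_iq(V_i)-q(\min_iV_i)\Big].\tag{5}$$

It follows that replacing $q$ by its nonincreasing rearrangement preserves $H_k$ and does not increase $\varepsilon_k$. It also follows that $0<\varepsilon_k[q]\le1-1/k$ for every profile $q$.

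**Lemma 3.4** *(Reduction.) Given $p\in\mathcal P$, let $L(x,y)=p(x,y)/(p(x)p(y))$. Let $q_y$ be the profile for which $q_y(V_1)$ has the law of $L(X,y)$ with $X\sim p(x)$, and put $\bar q=\mathbf Eq_Y$. For every $k\ge2$,*

$$\varepsilon_k[p]=\mathbf E\,\varepsilon_k[q_Y]=\varepsilon_k[\bar q],\qquad H_k[p]=\mathbf E\,H_k[q_Y]\le H_k[\bar q].$$

*Conversely, given profiles $q,q'$ and $\theta\in[0,1]$, there is $p\in\mathcal P$ for which $q_Y$ is $q$ with probability $\theta$ and $q'$ otherwise.*

**Proof.** The joint density of $(Z,X_1,\dots,X_k,Y)$ is $k^{-1}L(x_z,y)p(y)\prod_ip(x_i)$. Put $L_i=L(X_i,Y)$, and take expectations under the product of the marginals. Then

$$\varepsilon_k[p]=\frac1k\mathbf E\Big[\sum_iL_i-\max_iL_i\Big],\qquad H_k[p]=\frac1k\mathbf E\,\Phi(L_1,\dots,L_k).$$

Under this product law, given $Y=y$, the $L_i$ are iid copies of $q_y(V_1)$. This gives the equalities. The inequality is Jensen's inequality for $\Phi$.

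For the converse, let $x$ range over $(0,1)$ and set

$$p(x,y)=\begin{cases}\theta\,q((y-x)\bmod1)&0<y<1,\\(1-\theta)\,q'((y-x)\bmod1)&1<y<2.\end{cases}$$

Then $X$ is uniform, and $q_y$ equals $q$ on the first interval and $q'$ on the second. □

In particular, $\Lambda_k$ is the supremum of $H_k[q]/\varepsilon_k[q]$ over profiles. The next lemma bounds $H_k$ by linear functionals.

**Lemma 3.5** *For any probability density $q$ and positive measurable function $g$ on $(0,1)$,*

$$H_k[q]\le\int_0^1q\,\ell_g,$$

*with equality if and only if $q$ is proportional to $g$ almost everywhere.*

**Proof.** Apply (3) with $l_i=q(V_i)$ and $r_i=g(V_i)/\sum_jg(V_j)$, and take expectations. The left side is finite by (4). Equality holds exactly when the iid variables $q(V_i)/g(V_i)$ agree almost surely, which means that they are constant. □

### 3.2 Optimization

Five lemmas are needed. The first gives explicit upper bounds, and shows in particular that $\Lambda_k$ is finite.

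**Lemma 3.6** *Every profile $q$ satisfies*

- *(a) $H_k[q]\le(\pi+\log(k-1))\,\varepsilon_k[q]$;*
- *(b) $H_k[q]\le\pi\sum_{j=2}^k\varepsilon_j[q]/(j-1)$;*
- *(c) $H_3[q]\le\pi\,\varepsilon_3[q]$.*

**Lemma 3.7** *For $0\le c<\Lambda_k$, equation (2) has a unique solution in the class stated in Theorem 3.1. The function $Q_c$ is the unique maximizer of $H_k-c\varepsilon_k$ over profiles, and the maximum is $\mu_c>0$. The set of values of $e_c$ is $(0,1-1/k]$.*

**Lemma 3.8** *Let $f_s=s^{-1}\mathbf 1_{(0,s)}$ for $0<s\le1$. Then*

$$\varepsilon_k[f_s]=1-\mathbf E[1/N_{k,s}],\qquad H_k[f_s]=\mathbf E\log N_{k,s}.$$

*These pairs form the graph of a convex function on $(0,1-1/k]$. Moreover, $H_k[f_s]\ge\sum_{j=2}^k\varepsilon_j[f_s]/(j-1)$.*

**Lemma 3.9** *For every $k\ge2$ and $C<\pi$, some profile $q$ satisfies both $H_k[q]>C\varepsilon_k[q]$ and $H_k[q]>C\sum_{j=2}^k\varepsilon_j[q]/(j-1)$.*

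**Lemma 3.10** *Write $K=\log k$ and $\zeta=\pi^2/6$.*

- *(a) If $K\ge17$, then $\Lambda_k\le K+\zeta/K+17\pi/K^2$.*
- *(b) There are profiles $q_k$ such that, as $k\to\infty$, $\varepsilon_k[q_k]\to1$ and $H_k[q_k]/\varepsilon_k[q_k]\ge K+\zeta/K-O(K^{-2})$.*

**Proof of Lemma 3.6.**

(a) Put $W_i=w_k(V_i)$, and let $W_{(1)}<W_{(2)}$ be the two smallest values. Define a probability vector $r$ by giving mass

$$\frac{W_{(2)}^2}{W_{(1)}^2+W_{(2)}^2}$$

to the index of $W_{(1)}$, and dividing the rest equally among the other indices. By (3) and symmetry, $H_k[q]\le\mathbf E[q(V_1)\log(1/r_1)]$.

Fix $V_1=v$ and write $w=w_k(v)$. The variable $U=\min_{j\ge2}W_j$ is uniform on $(0,1)$. If $U>w$, then $\log(1/r_1)=\log(1+w^2/U^2)$. If $U<w$, then $W_{(1)}=U$ and $W_{(2)}\le w$, so

$$\log(1/r_1)\le\log(k-1)+\log(1+w^2/U^2).$$

Since $\int_0^\infty\log(1+x^{-2})\,dx=\pi$, we obtain

$$\mathbf E[\log(1/r_1)\mid V_1=v]\le(\pi+\log(k-1))\,w.$$

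Integrating against $q$ proves (a).

(b) Take $g(v)=v^{-2}$. We use the identity $\log(1+x)=\int_0^\infty(1-e^{-tx})e^{-t}\,dt/t$ and the bound

$$1-\mathbf E\,e^{-tv^2/V_2^2}\le\int_0^\infty(1-e^{-tv^2/x^2})\,dx=v\sqrt{\pi t}.$$

Independence of $V_2,\dots,V_k$, followed by the substitution $u=\sqrt{\pi t}$, gives

$$\ell_g(v)\le\int_0^\infty w_k(v\sqrt{\pi t})\,\frac{e^{-t}}t\,dt=\int_0^\infty\frac{w_k(vu)}u\;2e^{-u^2/\pi}\,du.$$

The function $w_k(vu)/u$ is nonincreasing in $u$, because $w_k$ is concave and vanishes at zero. The function $2e^{-u^2/\pi}-\pi\mathbf 1_{(0,1)}(u)$ has integral zero, is negative on $(0,1)$, and is positive beyond. The product of these two functions therefore has nonpositive integral. Hence

$$\ell_g(v)\le\pi\int_0^1\frac{w_k(vu)}u\,du=\pi\int_0^v\sum_{j=2}^k(1-t)^{j-2}\,dt=\pi\sum_{j=2}^k\frac{w_j(v)}{j-1}.$$

Now apply Lemma 3.5.

(c) Take $g(v)=1/\sin^2(\pi v/2)$. We use the polar-coordinate method of [Craig 1991]. Let $\xi_1,\xi_2$ be independent $N(0,1/2)$ variables, and let $\Theta$ be uniform on $(0,\pi/4)$. The squared radius of $(\xi_1,\xi_2)$ is standard exponential and independent of the angle. Therefore

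$$\Pr[\xi_1^2>t]=\mathbf E\,e^{-tg(V_2)},\qquad\Pr[\min(\xi_1^2,\xi_2^2)>t]=\mathbf E\,e^{-t/\sin^2\Theta}.$$

The second probability is the square of the first. By uniqueness of Laplace transforms, $g(V_2)+g(V_3)$ has the law of $1/\sin^2\Theta$.

With $\sigma=\sin(\pi v/2)$, we thus have $\ell_g(v)=\mathbf E\log(1+\sigma^2/\sin^2\Theta)$. Differentiating and substituting $t=\tan\Theta$ gives

$$\begin{aligned}\frac{d\ell_g}{d\sigma}&=\frac8\pi\int_0^1\frac{\sigma\,dt}{\sigma^2+(1+\sigma^2)t^2}\\&\le\frac8\pi\int_0^1\frac{\sigma\,dt}{\sigma^2+(1-\sigma^2)t^2}=\frac8\pi\,\frac{\arccos\sigma}{\sqrt{1-\sigma^2}}=\pi\frac{dw_3}{d\sigma}.\end{aligned}$$

Both $\ell_g$ and $w_3$ tend to zero with $\sigma$. So $\ell_g\le\pi w_3$, and Lemma 3.5 applies. □

**Proof of Lemma 3.7.** We drop the subscript $k$.

*Existence of a maximizer.* Let $\mathcal C$ be the set of nonincreasing $q\ge0$ with $\int q\le1$. Every such $q$ satisfies $q(v)\le1/v$. By Helly's selection theorem and Fatou's lemma, $\mathcal C$ is sequentially compact under pointwise convergence. Both $\varepsilon$ and $H$ are continuous along such sequences, by dominated convergence. Indeed, $qw\le k-1$, and (4) supplies the integrable bound $\sum_{i\ne j}(V_iV_j)^{-1/2}$.

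For $0\le c\le\Lambda$, the maximum

$$\mu_c=\max_{q\in\mathcal C}\,(H[q]-c\varepsilon[q])$$

is therefore attained. If $c<\Lambda$, then $\mu_c>0$, and homogeneity forces every maximizer to have mass one. Also $\mu_\Lambda=0$. By homogeneity and rearrangement,

$$H[f]\le\int f\,(\mu_c+cw)\qquad\text{for every integrable }f\ge0.\tag{6}$$

*The equation.* Let $q$ be a maximizer of mass one, for some $c\in[0,\Lambda]$. For a measurable set $A$ and $\delta>0$, (6) gives

$$\frac{H[q+\delta\mathbf 1_A]-H[q]}\delta\le\int_A(\mu_c+cw).$$

The difference quotients of $\Phi$ are nonnegative, so Fatou's lemma applies as $\delta\downarrow0$. With $S=\sum_iq(V_i)$, it yields

$$\mathbf E\Big[\mathbf 1\{V_1\in A,\ S>0\}\log\frac S{q(V_1)}\Big]\le\int_A(\mu_c+cw).$$

Taking $A=\{q=0\}$ shows that this set is null, since otherwise the left side is infinite. General $A$ then gives $\ell_q\le\mu_c+cw$ almost everywhere. But $\int q\ell_q=H[q]=\int q(\mu_c+cw)$, so equality holds almost everywhere.

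The function $\lambda(t)=\mathbf E\log(1+t^{-1}\sum_{j\ge2}q(V_j))$ is a continuous decreasing bijection of $(0,\infty)$. After a change on a null set, we have

$$q(v)=\lambda^{-1}(\mu_c+cw(v)).\tag{7}$$

For $c<\Lambda$, this function is positive and continuous on $[0,1]$, and it solves (2).

*Uniqueness.* Let $(g,\mu)$ be any solution of (2), and let $q$ be any maximizer. Since $H[g]=\mu+c\varepsilon[g]$, (6) gives $\mu\le\mu_c$. Lemma 3.5 gives

$$\mu_c=H[q]-c\varepsilon[q]\le\int q\ell_g-c\varepsilon[q]=\mu.$$

So $\mu=\mu_c$, and the equality case of Lemma 3.5 gives $q=g$.

*The range of $e_c$.* We claim that zero is the only maximizer at $c=\Lambda$. Any other could be scaled to mass one, and would satisfy (7) with $\mu_\Lambda=0$. As $v\downarrow0$ we would have $q(v)\to\infty$, and hence $q(v)\lambda(q(v))\to k-1$ by monotone convergence. This contradicts

$$q(v)\lambda(q(v))=\Lambda\, q(v)w(v)\le\Lambda(k-1)\int_0^vq\ \longrightarrow\ 0.$$

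If $c_n\to c$, every subsequential limit of the maximizers at $c_n$ is a maximizer at $c$. Compactness and uniqueness therefore show that $e_c$ is continuous, and that $e_c\to0$ as $c\uparrow\Lambda$. Finally, $Q_0=1$ and $e_0=1-1/k$. The intermediate value theorem completes the proof. □

**Proof of Lemma 3.8.** For the profile $f_s$, the posterior is uniform on the true class and those other classes with $V_j<s$. There are $N_{k,s}$ such classes in all, which gives the two formulas.

For any function $\psi$, writing $N=N_{k-1,s}$,

$$\frac d{ds}\mathbf E\,\psi(N_{k,s})=(k-1)\,\mathbf E[\psi(N+1)-\psi(N)].$$

So the error increases strictly from $0$ to $1-1/k$, and the slope of the curve is

$$\frac{\mathbf E\log(1+1/N)}{\mathbf E[1/(N(N+1))]}.$$

This is the mean of the increasing function $n(n+1)\log(1+1/n)$ under weights proportional to

$$\frac1{n(n+1)}\binom{k-2}{n-1}\Big(\frac s{1-s}\Big)^{n-1}.$$

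These weights have monotone likelihood ratio in $s$. The slope is therefore nondecreasing, and the curve is convex.

Finally, symmetry among the $j-1$ Bernoulli summands of $N_{j,s}$ gives

$$\frac{\varepsilon_j[f_s]}{j-1}=s\,\mathbf E\frac1{N_{j-1,s}+1}\le s\,\mathbf E\log\Big(1+\frac1{N_{j-1,s}}\Big)=\mathbf E\log N_{j,s}-\mathbf E\log N_{j-1,s}.$$

Sum over $j=2,\dots,k$. □

**Proof of Lemma 3.9.** First let $k=2$, and take $q(v)=\min(v^{-2},R^2)$. Normalization does not affect the ratio $H_2/\varepsilon_2$. We have $\varepsilon_2[q]=\frac12+\log R$. For $R>M^2>1$, restrict the integral

$$H_2[q]=\iint q(v)\log\Big(1+\frac{q(u)}{q(v)}\Big)\,du\,dv$$

to $M/R<v<1/M$ and $v/M<u<Mv$. This gives

$$H_2[q]\ge\log(R/M^2)\int_{1/M}^M\log(1+x^{-2})\,dx.$$

Taking $M$ large, and then $R$ large, produces a profile $q$ with $H_2[q]>C\varepsilon_2[q]$.

For general $k$, put $q^s(v)=s^{-1}q(v/s)$ on $(0,s)$, and zero elsewhere. Classes with $V_j>s$ have weight zero, so $H_k[q^s]=\mathbf E\,H_{N_{k,s}}[q]$, where $H_1=0$. Also $\varepsilon_j[q^s]=\int q(v)w_j(sv)\,dv$. As $s\downarrow0$,

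$$H_k[q^s]\sim(k-1)s\,H_2[q],\qquad\varepsilon_j[q^s]\sim(j-1)s\,\varepsilon_2[q].$$

Both required inequalities thus hold for $q^s$ when $s$ is small. □

**Proof of Lemma 3.10.** Put $m=k-1$, and for $z>0$ define

$$\eta(z)=\frac1{e^z-1},\qquad b(z)=\log(1+\eta(z)),\qquad\varphi(z)=\sqrt{\eta(z)}.$$

Then $m\eta(K)=1$, and both $b(z)$ and $e^{-z}$ are at most $\varphi(z)$. We use the integrals

$$\int_0^\infty b=\int_0^\infty z\eta(z)\,dz=\zeta,\qquad\int_0^\infty\varphi=\pi,$$

and the relations

$$\int_0^\infty\eta(z+t)\,dt=b(z),\quad\int_0^\infty t\,\eta(z+t)\,dt\le\zeta\varphi(z),\quad\int_0^\infty\eta(z+t)\varphi(t)\,dt\le\pi\varphi(z).\tag{8}$$

The second relation follows from $\eta(z+t)\le e^{-z}\eta(t)$. For the third, set $x=e^t-1$ and $y=e^z-1$. The integral is then at most $\int_0^\infty dx/((x+y)\sqrt x)=\pi/\sqrt y$.

(a) Define $\tau$ and $C$ by

$$\tau(z)=\int_0^z\Big(\frac bK+\frac{17\varphi}{K^2}\Big),\qquad C=K+\tau(K)\le K+\frac\zeta K+\frac{17\pi}{K^2}.$$

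Since $K\ge17$, we have $\tau'\le2\varphi/K$. Define $z(v)\in(0,K)$ by $z+\tau(z)=Cw_k(v)$, and let $g(v)=m\eta(z(v))\ge1$. By Lemma 3.5, it suffices to show that $\ell_g(v)\le z+\tau(z)$ for $z=z(v)$.

We have $\log(1+m/g(v))=z$ and $g(v)+m=m/(1-e^{-z})$. Put $D(t)=\eta(t)-\eta(K)$, so that $g(u)=1+mD(z(u))$. Subadditivity of $\log(1+x)$ gives

$$\ell_g(v)\le z+m\int_0^1\log\big(1+(1-e^{-z})D(z(u))\big)\,du.$$

Change variables to $t=z(u)$. Since $Cw_k'(u)\ge mC(1-w_k(u))\ge m(K-t)$, we get $\ell_g(v)\le z+T(z)$, where

$$T(z)=\int_0^K\log\big(1+(1-e^{-z})D(t)\big)\,\frac{1+\tau'(t)}{K-t}\,dt.$$

The logarithm vanishes at $z=0$, and its derivative in $z$ is

$$\frac{e^{-z}D(t)}{1+(1-e^{-z})D(t)}\le\min\{\eta(z+t),\ e^{-z}D(t)\}.$$

For $t\le K/2$ we have

$$\frac{1+\tau'(t)}{K-t}\le\frac1K+\frac{2t+4\varphi(t)}{K^2}.$$

By (8), this range contributes at most $b(z)/K+(2\zeta+4\pi)\varphi(z)/K^2$ to $T'(z)$.

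For $t>K/2$, we have $\tau'(t)\le1$, and convexity of $\eta$ gives $D(t)/(K-t)\le-\eta'(t)$. This range contributes at most $2e^{-z}\eta(K/2)\le\varphi(z)/K^2$.

Since $2\zeta+4\pi+1<17$, we conclude that $T'\le\tau'$. Integrating from zero gives $T\le\tau$, as required.

(b) Now put $z=Kw_{k+1}(v)$ and $z_0=K^{-2}$, and define

$$q(v)=\begin{cases}m\,\eta(\max(z,z_0))&z\le K/2,\\1&z>K/2.\end{cases}$$

For large $k$, this function is bounded, nonincreasing, and at least one.

To bound $H_k[q]$ from below, replace all but the largest argument of $\Phi$ by one, and use

$$\Phi(l,1,\dots,1)=m\log m+\Phi(l,m),\qquad\Phi(m\eta(z),m)=m\,(z\eta(z)+b(z)).$$

The variable $Kw_{k+1}(\min_{i\le k}V_i)$ is uniform on $(0,K)$. Hence

$$\frac kmH_k[q]\ge\log m+\frac1K\int_{z_0}^{K/2}(z\eta(z)+b(z))\,dz=K+\frac{2\zeta}K-O(K^{-2}).$$

For the error, use $w_k(v)\le z/K$ and $dz/dv\ge k(K-z)$. These give

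$$1\le\frac km\,\varepsilon_k[q]\le1+\frac1K\int_0^{K/2}\frac{z\eta(z)}{K-z}\,dz\le1+\frac\zeta{K^2}+O(K^{-3}).$$

Dividing the two estimates gives the stated ratio. The same change of variables gives

$$\int_0^1q\le1+\frac2K\big(1+b(z_0)\big)=1+O\Big(\frac{\log K}K\Big).$$

So the profile $q_k=q/\int q$ has error tending to one. □

**Proof of Theorem 3.1.** Lemma 3.7 gives existence and uniqueness in (2). By Lemma 3.4, every $p\in\mathcal P$ satisfies

$$H_k[p]\le H_k[\bar q]\le\mu_c+c\,\varepsilon_k[p],$$

with equality for a density having $q_Y=Q_c$. As $e_c$ takes every value in $(0,1-1/k]$, this identifies the graph of $F_k$. It also shows that

$$F_k(e)=\min_{0\le c<\Lambda_k}(\mu_c+ce).\tag{9}$$

Every profile is a mixture of the flat profiles $f_s$ (Khintchine's representation). Apply this to each $q_y$, and use the concavity of $\Phi$. We obtain a probability measure $\nu$ on $(0,1]$ such that, for all $j\ge2$,

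$$\varepsilon_j[p]=\int\varepsilon_j[f_s]\,d\nu(s),\qquad H_j[p]\ge\int H_j[f_s]\,d\nu(s).\tag{10}$$

By Jensen's inequality, $(\varepsilon_k[p],H_k[p])$ lies on or above the convex curve of Lemma 3.8. That curve is attained, so it is the graph of $G_k$. Every point between the two boundaries is attained by the mixtures in Lemma 3.4.

Finally, suppose $e_c<1-1/k$, and let $P^*$ be the largest posterior probability when $q_Y=Q_c$. Its mean is $1-e_c>1/k$. Since $Q_c$ is positive and continuous, $P^*$ falls in any given neighborhood of $1/k$ with positive probability, so it is not constant. Applying Fano's inequality to each posterior, and then using the strict concavity of $h$, gives

$$F_k(e_c)\le\mathbf E\,h(P^*)+e_c\log(k-1)<h(e_c)+e_c\log(k-1).\qquad\square$$

**Proof of Theorem 3.2.** Lemma 3.9 gives $\Lambda_k\ge\pi$, and independent $X,Y$ give $\Lambda_k\ge k\log k/(k-1)$. Parts (a) and (c) of Lemma 3.6 give the upper bound and the values of $\Lambda_2$ and $\Lambda_3$. Lemma 3.10 gives the expansion of $\Lambda_k$.

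By (9) and $\mu_c>0$, the ratio $F_k(e)/e$ is nonincreasing. For large $k$, the profile in Lemma 3.10(b) has error above $1-\delta$. So for all $e\le1-\delta$,

$$\frac{H_k[q_k]}{\varepsilon_k[q_k]}\le\frac{F_k(e)}e\le\Lambda_k.$$

Both ends have the stated expansion. □

**Proof of Theorem 3.3.** For the upper bound, apply Lemma 3.6(b) to $\bar q$, which has the same errors $\varepsilon_j$ as $p$. The lower bound follows from (10) and Lemma 3.8.

Lemma 3.9 shows that $\pi$ is optimal. For independent $X,Y$, the sum equals $\sum_{j=2}^k1/j$, while $H_k=\log k$. Their ratio tends to one. □

We close with two remarks on equation (2).

*Two classes.* Let $k=2$ and $0<c<\pi$. By (7), the variable $Q_c(V_1)$ has survival function $(\lambda(t)-\mu_c)/c$ on $J=[Q_c(1),Q_c(0)]$. Differentiating shows that its density $f$ satisfies

$$\int_J\frac{s f(s)}{s+t}\,ds=c\,tf(t),\qquad t\in J.$$

Thus $tf(t)$ is the positive eigenfunction of the Hilbert kernel $1/(s+t)$ on $J$, and $c$ is its top eigenvalue.

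*Other classifiers.* Let $\rho(x,y)$ be any score for which $\rho(X,y)$ has no atoms, for each $y$. Define its rank $v(x,y)=\Pr[\rho(X,y)>\rho(x,y)]$. Given the true pair, the ranks of the other classes are iid uniform. By (2), the softmax with weights $Q_c(v(X_i,Y))$ therefore has expected logarithmic loss exactly $\mu_c+ce$, where $e$ is the error rate of choosing the highest score. After this transformation, contrastive loss is the same affine function of classification error for every such score and every joint density.

## References

- A. Alvarado, F. Brännström, E. Agrell and T. Koch (2014). High-SNR asymptotics of mutual information for discrete constellations with applications to BICM. *IEEE Trans. Inform. Theory* 60. arXiv:1212.6526.
- J. W. Craig (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM*.
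- N. Elkayam and M. Feder (2026). A pairwise-error-probability framework for one-shot information theory. arXiv:2608.06577.
- M. Feder and N. Merhav (1994). Relations between entropy and error probability. *IEEE Trans. Inform. Theory* 40.
- G. H. Hardy (1933). The constants of certain inequalities. *J. London Math. Soc.* 8.
- S.-W. Ho and S. Verdú (2010). On the interplay between conditional entropy and error probability. *IEEE Trans. Inform. Theory* 56.
- D. Tebbe and S. Dwyer (1968). Uncertainty and the probability of error. *IEEE Trans. Inform. Theory* 14.
- A. van den Oord, Y. Li and O. Vinyals (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- A. Vedaldi and A. Zisserman (2012). Efficient additive kernels via explicit feature maps. *IEEE Trans. Pattern Anal. Mach. Intell.* 34.
- A. D. Wyner (1972). An upper bound on the entropy series. *Information and Control* 20.
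- C. Zheng, R. Achanta and Y. Benjamini (2018). Extrapolating expected accuracies for large multi-class problems. *J. Mach. Learn. Res.* 19. arXiv:1712.09713.
- C. Zheng and Y. Benjamini (2016). Upper bounds for average Bayes accuracy in terms of mutual information. Preliminary notes.
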